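\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\bfe}{\mathbf e}

\title{\LARGE\bf Null Controllability and Stabilization of Underactuated Reaction-Diffusion Cascades via Boundary Actuation at a Nonresonant Corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with cascades of $m$ reaction-diffusion equations with arbitrary constant positive diffusion coefficients, in which only the Dirichlet value of the first state is controlled. On an interval or a disk such systems may fail to be stabilizable. We show that one suitable corner of the domain removes all such obstructions. Let the domain be bounded, Lipschitz, locally star-shaped and of dimension at least two. Let the control act on $p\in\{1,2\}$ of the two $C^2$ faces meeting at a corner or edge point of opening $\alpha$, in an arbitrarily small neighborhood of that point. If $\sin(2j\alpha/p)\ne0$ for $j=1,\dots,m-1$, then the system is null controllable in any time. The reaction matrix may depend on time and space. It has to be bounded and, near the corner, of cascade form with H\"older continuous subdiagonal entries bounded away from zero. We deduce finite-dimensional stabilization at any rate for time-invariant systems, and exact controllability to trajectories for semilinear cascades (local for $C^2$ reactions, global for reactions with bounded derivative and linear subdiagonal coupling). When the faces are flat and the control is confined to them, the angle condition is necessary for all cascades to be stabilizable. The main tool is a Carleman estimate in a wedge that requires the flux of one state only.
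\end{abstract}

\section{Introduction}
Controlling coupled parabolic equations with fewer inputs than states is much harder from the boundary than from the interior, and the boundary problem in several space dimensions is among the open questions of the survey \cite{survey}. Systems in cascade are the basic case. They describe chains of reactions in which one species can be supplied through the wall and each species produces the next one. Different species diffuse at different rates, and linearization along a trajectory gives reaction terms that depend on time and space.

With an internal control, neither feature is an obstacle \cite{GBdT}. With a boundary control on an interval, coincidences between eigenvalues create uncontrollable modes \cite{FGT}, and distinct diffusion coefficients can produce a positive minimal control time that depends on their arithmetic \cite{condens}. Boundary stabilization of more than two equations with distinct diffusions was raised in \cite{BPO}. Kitsos and Fridman \cite{KF} treat cascades of any length on an interval. They obtain every decay rate with internal actuation. With boundary actuation they assume a dissipativity condition on the reaction matrix, which also limits the rate.

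In higher dimensions, the known results rely mainly on two methods. Transmutation from wave equations needs equal diffusions, special couplings and geometric control conditions \cite{AL,Alabau}. Separation of variables needs a product domain \cite{BBGO}. The works closest to ours concern rectangles. Olive \cite[Th.~2.16]{Olive} proved that two heat equations with equal diffusions and a constant coupling satisfying the Kalman condition are approximately controllable from two adjacent sides. Boyer and Olive \cite{BO} used the moment method to exhibit a system that is null controllable in any time from two perpendicular sides, and never from one side.

In this work, we show that a single corner suffices, with no product structure. The reason is the cascade form used in \cite{KF}. There, this form allows a polynomial transformation that eliminates the differences between the diffusion coefficients. Here, it allows a rescaling at the corner under which all couplings except the subdiagonal ones disappear. The stationary solutions of the limit system do not involve the diffusion coefficients, and they are determined by the flux of the first state unless the opening belongs to an explicit finite set. This resembles the fact that corners always scatter \cite{BPS}, although the proof is different.

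The contributions are as follows. (1) Null controllability in any time, for any number of equations, all diffusion coefficients and reaction terms depending on time and space, by one boundary control near a nonresonant corner. To our knowledge, no domain with this property was known. (2) Stabilization at any rate in this setting, without dissipativity or spectral assumptions, and a proof that the angle condition is sharp for flat faces. (3) Exact controllability to trajectories for semilinear cascades. The results concern Dirichlet conditions and dimension at least two. Their analogues on an interval and on a disk are false (Example~1).

Section~\ref{s:problem} describes the system and the assumptions. Section~\ref{s:null} develops the estimates leading to Theorem~\ref{t:main}, the main result. Section~\ref{s:stab} gives Theorem~\ref{t:stab} on stabilization and Theorem~\ref{t:nonlin} on semilinear systems. Section~\ref{s:ex} contains examples and Section~\ref{s:concl} concludes. The theorems are proved in the appendices.

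\emph{Notation:} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, $\nu$ for the outer unit normal, and $\sigma_+=\max\{\sigma,0\}$. We set $\Omega_R(x_0)=\{x\in\Omega:|x-x_0|<R\}$ and $\Omega_R=\Omega_R(0)$. An interval $J$ has length $|J|$, and $cJ$ is the concentric interval of length $c|J|$. Components with index $m+1$ are zero. Positive constants $c,C$ may change from line to line. They depend on $Q$ only through the numbers $R_0,\beta,C_Q$ below, and they do not depend on $T$.

\section{Problem Statement and Requirements}\label{s:problem}
Let $m,n\ge2$, $0<T\le1$ and $\Omega\subset\R^n$. (On a longer horizon, the control is switched off at time $1$.) Consider
\begin{equation}\label{sys}
\begin{aligned}
&z_t=D\Delta z+Q(t,x)z&&\text{in }(0,T)\times\Omega,\\
&z=B\,\mathbf 1_\Gamma\,u(t,x)&&\text{on }(0,T)\times\partial\Omega,\\
&z(0)=z^0,
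\end{aligned}
\end{equation}
where $z$ takes values in $\R^m$, $D=\operatorname{diag}\{d_1,\dots,d_m\}$ with constants $d_i>0$, $Q=(q_{ij})$ and $B=(1,0,\dots,0)^\top$. The control $u$ is scalar and $\Gamma\subset\partial\Omega$ is relatively open. Denote the wedge of opening $\alpha\in(0,2\pi)$ by
\[
W=\{(r\cos\theta,r\sin\theta,y):\ r>0,\ 0<\theta<\alpha,\ y\in\R^{n-2}\}.
\]
The variable $y$ is absent when $n=2$.

\begin{assumption}\label{a:dom}
The set $\Omega$ is a bounded connected Lipschitz domain. It is locally star-shaped: every boundary point lies in an open ball, with center $x_0\in\Omega$, in which $(x-x_0)\cdot\nu\ge0$ a.e.\ on $\partial\Omega$. A $C^2$ diffeomorphism $\Psi$ between neighborhoods of $0$, with $\Psi(0)=0$ and $\Psi'(0)=I$, maps $\Omega$ locally onto $W$. Near $0$, the set $\Gamma$ contains the $p\in\{1,2\}$ faces corresponding to $\theta\in\Theta$, where $\Theta=\{0\}$ if $p=1$ and $\Theta=\{0,\alpha\}$ if $p=2$.
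\end{assumption}

\begin{assumption}\label{a:Q}
There are $R_0,C_Q>0$ and $\beta\in(0,1]$ such that $Q$ is measurable with $|Q|\le C_Q$ everywhere and, on $[0,T]\times\Omega_{R_0}$,
\[
q_{ij}=0\quad(i>j+1),\qquad \|q_{i+1,i}\|_{C^{0,\beta}}\le C_Q,\qquad |q_{i+1,i}|\ge1/C_Q .
\]
\end{assumption}

\begin{assumption}\label{a:angle}
The corner is nonresonant: $\sin(2j\alpha/p)\ne0$ for $j=1,\dots,m-1$.
\end{assumption}

\begin{remark}
Locally star-shaped domains were introduced for the scalar heat equation in \cite{AEWZ}. By Theorem~8 there, they include convex domains, Lipschitz polyhedra and curvilinear polygons without cusps. For constant $Q$, Assumption~\ref{a:Q} is the cascade and controllability hypothesis of \cite{KF}. Assumption~\ref{a:angle} holds for every $m$ if $\alpha/\pi$ is irrational, and for every $\alpha\ne\pi$ if $m=p=2$.
\end{remark}

We recall that if $v\in H^1_0(\Omega)$ and $\Delta v\in L^2(\Omega)$, then $\partial_\nu v\in L^2(\partial\Omega)$ and Rellich's identity
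\begin{equation}\label{rellich}
2\int_\Omega\Delta v\,(G\cdot\nabla v)=\int_{\partial\Omega}(G\cdot\nu)|\partial_\nu v|^2+\int_\Omega\big(|\nabla v|^2\operatorname{div}G-2\nabla v^\top G'\nabla v\big)
\end{equation}
holds for smooth vector fields $G$ \cite[Ch.~5]{Necas}. A field transversal to $\partial\Omega$ gives
\begin{equation}\label{trace}
\|\partial_\nu v\|_{L^2(\partial\Omega)}\le C\|\Delta v\|^{3/4}\|v\|^{1/4}.
\end{equation}
For bounded $u$, the solution of \eqref{sys} is $z=Bh+\tilde z$. Here $h$ solves $h_t=d_1\Delta h$ by transposition, with boundary value $\mathbf 1_\Gamma u$ and $h(0)=0$, and $\tilde z$ is the mild solution of $\tilde z_t=D\Delta\tilde z+Qz$ with zero boundary value and $\tilde z(0)=z^0$. The maximum principle gives $|h|\le\|u\|_{L^\infty}$, hence $\|z\|_{L^\infty}\le C(\|z^0\|_{L^\infty}+\|u\|_{L^\infty})$.

\begin{problem}
Under Assumptions~\ref{a:dom}--\ref{a:angle}: (i) for every $T$ and $z^0\in L^2$, find $u$ such that $z(T)=0$; (ii) for time-invariant $Q$, find a finite-dimensional feedback giving any prescribed decay rate.
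\end{problem}

\section{Boundary Null Controllability}\label{s:null}
We first explain the role of the corner. We then prove three estimates: one for a stationary system in the wedge, one for the corresponding parabolic system, and one that carries information from $\Omega$ to the corner.

\subsection{Problem of the Hidden Modes}
After reversal of time, the adjoint system is
\begin{equation}\label{adj}
w_t=D\Delta w+Q^\top(T-t,x)w,\qquad w|_{\partial\Omega}=0,\qquad w(0)\in L^2 .
\end{equation}
By \eqref{trace} and Duhamel's formula, $\partial_\nu w\in L^1(0,T;L^2(\partial\Omega))$, and
\begin{equation}\label{dual}
\langle z(T),w(0)\rangle=\langle z^0,w(T)\rangle-d_1\int_0^T\!\!\int_\Gamma u(T-t)\,\partial_\nu w_1(t).
\end{equation}
Thus an eigenfunction of $D\Delta+Q^\top$ with $\partial_\nu w_1=0$ on $\Gamma$ is an uncontrollable mode.

\subsubsection*{Example 1 (interval, disk and square)}
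Let $w_1$ be a sum of Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\lambda_1,\dots,\lambda_m$, and put $w_{i+1}=(\Delta+\lambda_i)w_i$. Take $q_{i+1,i}=-d_i$, $q_{ii}=1+d_i\lambda_i$ and all other entries zero. Then $(D\Delta+Q^\top)w=w$. The flux of $w_1$ vanishes on the whole boundary in each of these cases: $w_1=\sin^3x$ on $(0,\pi)$, with $m=2$; a suitable combination of two radial eigenfunctions on a disk, with $m=2$; and $w_1=\sin^3x_1\sin^3x_2$ on $(0,\pi)^2$, with $m=3$. These systems are not stabilizable, whatever $D$ is.

\medskip
Near the corner, consider the functions $\rho^{2(i-1)}w_i(\rho^2t,\rho x)$ with $\rho$ small. Up to nonzero factors, they nearly solve
\[
\Delta f_i-d_i^{-1}\partial_tf_i+f_{i+1}=0,\qquad i=1,\dots,m .
\]
If $f$ does not depend on $(t,y)$, then $f_1$ is a series in the functions $r^{k\pi/\alpha+2j}\sin(k\pi\theta/\alpha)$, $0\le j<m$. Assumption~\ref{a:angle} prevents their fluxes from cancelling.

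The difficulty is to make this quantitative. A solution decaying like $e^{-\tau^2t}$ may vanish to order $\tau$ at the corner, and we need to recover it from its flux at a cost $e^{o(\tau^2)}$. We obtain the cost $e^{C\tau^{7/4}}$ by using a weight that is Gaussian in $\log r$.

\subsection{The Stationary System in the Wedge}
As in Kondrat'ev's theory \cite{Kondratev}, put $\sigma=\log r$ and $\Sigma=\R\times(0,\alpha)$. Let $|f|_I$ be the norm of $L^2(I\times(0,\alpha),d\sigma d\theta)$, and define
\[
(L_0f)_i=(\partial_\sigma^2+\partial_\theta^2)f_i+e^{2\sigma}f_{i+1}.
\]
The point of the next lemma is that its exponent does not depend on $\kappa$.

\begin{lemma}\label{l:static}
Under Assumption~\ref{a:angle}, there are $C$ and $\vartheta\in(0,1)$ such that, for all $\kappa\ge0$ and $f\in H^2\cap H^1_0(\Sigma;\mathbb C^m)$,
\[
|e^{-\kappa\sigma}f|_{(0,1)}\le C(1+\kappa)^mY^\vartheta Z^{1-\vartheta},
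\]
where
\[
Y=|e^{-\kappa\sigma}L_0f|_{(-6,6)}+\sum_{\theta\in\Theta}\int_0^1e^{-\kappa\sigma}|\partial_\theta f_1(\sigma,\theta)|\,d\sigma,\qquad Z=Y+|e^{-\kappa\sigma}f|_{(-6,6)}.
\]
\end{lemma}

\begin{IEEEproof}
Put $V_i=e^{-(\kappa-2i+2)\sigma}f_i$ and $F_i=e^{-(\kappa-2i+2)\sigma}(L_0f)_i$. On $(-6,6)$ these weights are comparable to $e^{-\kappa\sigma}$. Let $\mu_k=k\pi/\alpha$. The coefficients in the basis $(\sin\mu_k\theta)_{k\ge1}$ satisfy
\begin{equation}\label{ode}
\big((\partial_\sigma+\kappa-2i+2)^2-\mu_k^2\big)V_{i,k}+V_{i+1,k}=F_{i,k}.
\end{equation}

\emph{Step 1: the source.} For real $a$, the operator $\partial_\sigma+a$ has a right inverse on $L^2(-6,6)$ of norm at most $C/(1+|a|)$: integrate from the left if $a\ge0$, and from the right otherwise. Solving \eqref{ode} in this way for $i=m,\dots,1$ gives a particular solution $U$ with
\[
|U|_{(-6,6)}\le CY,\qquad \|U_{1,k}\|_{L^2}\le\frac{C\sum_i\|F_{i,k}\|_{L^2}}{(1+\kappa+\mu_k)(1+|\kappa-\mu_k|)} .
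\]
By the Cauchy--Schwarz inequality, $\sum_k\mu_k\|U_{1,k}\|_{L^2}\le CY$. The difference $H=V-U$ solves the homogeneous system, and $|H|_{(-6,6)}\le CZ$.

\emph{Step 2: the exponents.} Let $\lambda_{kj}=\mu_k+2j-\kappa$ for $k\in\mathbb Z\setminus\{0\}$ and $0\le j<m$. If $k\equiv k'\pmod p$ and $\lambda_{kj}=\lambda_{k'j'}$, then $2(j-j')\alpha/p\in\pi\mathbb Z$. Assumption~\ref{a:angle} forces $(k,j)=(k',j')$. The exponents lie in $m$ translates of a lattice. Hence those with $k$ in one residue class modulo $p$ are separated by a gap $g_0>0$ independent of $\kappa$. Since $k$ and $-k$ are in the same class, the characteristic roots of \eqref{ode} are simple, and
\[
H_1=\sum_{k\ne0}\sum_{j=0}^{m-1}a_{kj}e^{\lambda_{kj}\sigma}\sin\mu_k\theta .
\]
Fix $\lambda=\lambda_{kj}$, and let $\mathcal Tv=v(\cdot+h)$ with $h=1/(2m)$. Consider the product of the operators $(\mathcal T-e^{\lambda'h})/(e^{\lambda h}-e^{\lambda'h})$ over the other $2m-1$ exponents $\lambda'$ of $H_{1,|k|}$. It extracts the term with exponent $\lambda$. Because $|e^{\lambda h}-e^{\lambda'h}|\ge c\max\{e^{\lambda h},e^{\lambda'h}\}$, its norm from $L^2(-6,6)$ to $L^2(-6,5)$ is at most $Ce^{|\lambda|}$. Also $\|e^{\lambda\sigma}\|_{L^2(-6,5)}\ge e^{4|\lambda|}$. Therefore
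\begin{equation}\label{coef}
|a_{kj}|\le Ce^{-3|\lambda_{kj}|}Z .
\end{equation}

\emph{Step 3: the observation.} Let $\Phi(\sigma)=\sum\mu_ka_{kj}e^{\lambda_{kj}\sigma}$, with $k$ restricted to one residue class. For $p=1$, this is $\partial_\theta H_1(\sigma,0)$. For $p=2$, it is $\frac12(\partial_\theta H_1(\sigma,0)\pm\partial_\theta H_1(\sigma,\alpha))$. By Step~1, $\|\Phi\|_{L^1(0,1)}\le CY$.

Since $|\mu_k|\le C(1+\kappa)(1+|\lambda_{kj}|)$, \eqref{coef} shows that $\Phi$ is holomorphic and bounded by $C(1+\kappa)Z$ in the strip $|\operatorname{Re}\sigma|<2$. Interpolation between $L^1$ and $C^1$ gives $|\Phi|\le C(1+\kappa)(YZ)^{1/2}$ on $[0,1]$. Apply the two-constants theorem in the strip slit along $[0,1]$. It gives $\vartheta\in(0,\frac14]$, depending only on $g_0$, such that
\[
|\Phi(\mathrm is)|\le C(1+\kappa)Y^{2\vartheta}Z^{1-2\vartheta},\qquad |s|\le2\pi/g_0 .
\]
Ingham's inequality \cite{Ingham} states that $\sum|c_\lambda|^2\le C(g_0)\int_{|s|\le2\pi/g_0}|\sum c_\lambda e^{\mathrm i\lambda s}|^2ds$ for real exponents with gap $g_0$. So each $|a_{kj}|$ obeys the last bound too. Taking the geometric mean with \eqref{coef},
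\[
|a_{kj}|\le C(1+\kappa)e^{-3|\lambda_{kj}|/2}Y^\vartheta Z^{1-\vartheta}.
\]
By \eqref{ode}, passing from $H_i$ to $H_{i+1}$ multiplies each coefficient by $\mu_k^2-(\mu_k+2j-2i+2)^2$, which is $O((1+\kappa)(1+|\lambda_{kj}|))$. Summing the series on $(0,1)$ and adding $U$ proves the lemma.
\end{IEEEproof}

\subsection{A Carleman Estimate with One Observed Flux}
For a large integer $M$ and functions on $\R\times W$, define
\[
\gamma_i=e^{-M\sigma_+^2}(1+r^2)^{i-m},\qquad [f]^2=\sum_i\iint\gamma_i^2|f_i|^2\,\frac{dx\,dt}{r^2},\qquad (Pf)_i=r^2\big(\Delta f_i-d_i^{-1}\partial_tf_i+f_{i+1}\big).
\]

\begin{lemma}\label{l:wedge}
Under Assumption~\ref{a:angle}, there are $C_0,M_0$ with the following property. Let $M\ge M_0$. Let $f$ have bounded support contained in $\{\sigma\le M^3+1\}$, vanish on $\partial W$, and satisfy $f/r,\nabla f,r\nabla^2f,rf_t\in L^2(\R\times W)$. Then
\begin{equation}\label{carl}
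\sum_{k=0}^2[r^k\nabla^kf]\le e^{C_0M^3}\Big([Pf]+\|\partial_\nu f_1\|_{L^1(\R\times\{\theta\in\Theta\})}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take the Fourier transform in $(t,y)$ and fix the dual variables $(\xi,\eta)\ne0$. Until Step~5, $f$ denotes the transform, which lies in $H^2\cap H_0^1(\Sigma)$ for a.e.\ $(\xi,\eta)$, and $\nabla=(\partial_\sigma,\partial_\theta)$. The operator $P$ becomes
\[
(Lf)_i=(L_0f)_i-\zeta_ie^{2\sigma}f_i,\qquad \zeta_i=|\eta|^2+\mathrm i\xi/d_i .
\]
Each $|\zeta_i|$ is comparable to $\zeta=|\eta|^2+|\xi|$. Put $\|f\|_I^2=\sum_i|\gamma_if_i|_I^2$ and $\mathcal O=\sum_{\theta\in\Theta}\int_0^\infty|\partial_\theta f_1|\,d\sigma$. We shall prove
\begin{equation}\label{freq}
\|f\|_\R\le e^{CM^3}\big(\|Lf\|_\R+\mathbf 1_{\zeta\le1}\,\mathcal O\big).
\end{equation}

\emph{Step 1: three inequalities.} On the support of $f$ we have $|\gamma_i'|\le CM^4\gamma_i$, and $e^{2\sigma}\gamma_i\le\gamma_{i+1}$ for $i<m$. Let $0<\psi(\sigma)\le1$ satisfy $|\psi'|\le M^4\psi$. Multiply $(Lf)_i$ by $e^{-\mathrm i(\arg\zeta_i)/2}\psi^2\gamma_i^2\bar f_i$, integrate and take real parts. Since $|\arg\zeta_i|\le\pi/2$, we get
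\begin{equation}\label{E}
\|\psi\nabla f\|_\R^2+\zeta\|e^\sigma\psi f\|_\R^2\le C\|\psi Lf\|_\R^2+CM^8\|\psi f\|_\R^2 .
\end{equation}
Next, multiply instead by $\chi^2\bar f_i$, where $\chi=1$ for $\sigma\le l$ and $\chi=0$ for $\sigma\ge l+1$. Use $\operatorname{Re}\zeta_i\ge0$, Poincar\'e's inequality in $\theta$ and descending induction on $i$. This gives, for every $l$,
\begin{equation}\label{P}
|f|_{(-\infty,l)}\le Ce^{2ml_+}\big(|f|_{(l,l+1)}+|Lf|_{(-\infty,l+1)}\big).
\end{equation}
Finally, let $k\ge1$, and let the scalar function $h\in H^2\cap H^1_0(\Sigma)$ be supported in a $\sigma$-interval of length $\ell$. Then
\begin{equation}\label{C}
|e^{-k\sigma}h|_\R\le\ell\,\big|e^{-k\sigma}(\partial_\sigma^2+\partial_\theta^2-\zeta_ie^{2\sigma})h\big|_\R .
\end{equation}
Indeed, put $v=e^{-k\sigma}h$, $\omega=\mathrm i(\xi/d_i)e^{2\sigma}v$ and $\mathcal S=\partial_\sigma^2+\partial_\theta^2+k^2-|\eta|^2e^{2\sigma}$. The function on the right of \eqref{C} is $\mathcal Sv+2kv_\sigma-\omega$. Integration by parts gives
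\[
\operatorname{Re}\int\mathcal Sv\,\bar v_\sigma=|\eta|^2|e^\sigma v|_\R^2,\qquad \operatorname{Re}\int\mathcal Sv\,\bar\omega=-2\operatorname{Re}\int v_\sigma\bar\omega .
\]
Hence
\[
|\mathcal Sv+2kv_\sigma-\omega|_\R^2=|\mathcal Sv|_\R^2+|(2k-2)v_\sigma-\omega|_\R^2+(8k-4)|v_\sigma|_\R^2+4k|\eta|^2|e^\sigma v|_\R^2,
\]
and \eqref{C} follows from $|v|_\R\le\ell|v_\sigma|_\R$.

Let $a$ be the integer with $e^M\le\zeta e^{2a}<e^{M+2}$, and let $b=a-AM$. The integer $A\ge1$ will be fixed in Step~4, independently of $M$. We treat the ranges $\sigma>a$, $b<\sigma<a$ and $\sigma<b$ in turn.

\emph{Step 2: the outer range.} Use \eqref{E} with $\psi=e^{-M^4(a-\sigma)_+}$. On $\sigma>a-1$, the last term is absorbed because $\zeta e^{2\sigma}\ge e^{M-2}$. On $\sigma\le a-1$, we have $\psi\le e^{-M^4}$. Thus
\begin{equation}\label{outer}
\|f\|_{(a,\infty)}+\|\nabla f\|_{(a,\infty)}\le C\|Lf\|_\R+e^{-M^4/2}\|f\|_\R .
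\end{equation}
If $b\le2$, then $e^{-CM^3}\le\gamma_i\le1$ for $\sigma\le a+1$. In this case \eqref{outer} and \eqref{P} with $l=a$ give \eqref{freq} without the term $\mathcal O$. This covers all $\zeta>1$. From now on, $b\ge3$.

\emph{Step 3: the middle range.} Let $\chi=1$ on $[b-2,a]$, with support in $[b-3,a+1]$, and let $\Lambda=e^{M(\sigma-b+2)^2}$. For $\sigma\ge0$, the weight $\Lambda\gamma_i$ is comparable to $e^{M(b-2)^2}e^{-k_i\sigma}$, where $k_i=2M(b-2)+2(m-i)\ge1$. Since $k_{i+1}=k_i-2$, inequality \eqref{C} and descending induction give
\[
\|\Lambda\chi f\|_\R\le CM^m\|\Lambda L(\chi f)\|_\R .
\]
We have $\Lambda\ge e^{4M}$ on $(b,a)$, $\Lambda\le e^M$ on $(b-3,b-2)$, and $\Lambda\le e^{CM^3}$ on the support of $\chi$. Bound the commutator on $(a,a+1)$ by \eqref{outer}, and on $(b-3,b-2)$ by \eqref{E} with $\psi=1$. For large $M$,
\begin{equation}\label{middle}
\|f\|_{(b,a)}\le e^{CM^3}\|Lf\|_\R+e^{-M}\|f\|_\R .
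\end{equation}

\emph{Step 4: the inner range.} Let $l$ be an integer with $0\le l\le\min\{b-1,M^3\}$. The map $f\mapsto(e^{2il}f_i(\cdot+l))_{i=1}^m$ commutes with $L_0$. For $|\sigma|\le6$ and $\kappa=2Ml\le2M^4$,
\[
\gamma_i(\sigma+l)=e^{-Ml^2-2ml}\,e^{2il}\,e^{-\kappa\sigma}\,e^{O(M)} .
\]
Lemma~\ref{l:static}, the bound $\gamma_1\le1$ and Young's inequality therefore give
\[
\|f\|_{(l,l+1)}\le e^{C_1M}\big(\|L_0f\|_{(l-6,l+6)}+\mathcal O\big)+e^{-3M}\|f\|_\R,
\]
where $C_1$ does not depend on $A$. For $\sigma\le b+6$, we have $|\zeta_i|e^{2\sigma}\le Ce^{M-2AM}$. Fix $A\ge C_1+3$. Then
\begin{equation}\label{inner}
\|f\|_{(l,l+1)}\le e^{C_1M}\big(\|Lf\|_\R+\mathcal O\big)+2e^{-3M}\|f\|_\R .
\end{equation}
Also, \eqref{P} with $l=0$ gives $\|f\|_{(-\infty,0)}\le Ce^M(\|f\|_{(0,1)}+\|Lf\|_\R)$, in which we insert \eqref{inner}. Add the result to \eqref{outer}, \eqref{middle} and the at most $M^3+1$ inequalities \eqref{inner}. The total coefficient of $\|f\|_\R$ on the right tends to zero as $M\to\infty$. This proves \eqref{freq}.

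\emph{Step 5: return to $(t,x)$.} Since $|\partial_\theta f_1|d\sigma=|\partial_\nu f_1|dr$, the term $\mathcal O$ is bounded at every frequency by the $L^1$ norm in \eqref{carl}. The set $\{\zeta\le1\}$ has finite measure. Plancherel's theorem, \eqref{freq} and \eqref{E} with $\psi=1$ now bound the terms $k=0,1$ of \eqref{carl}.

For $k=2$, apply the local parabolic $L^2$ estimate \cite[Ch.~IV]{LSU} to $\gamma_if_i$ on cylinders of radius comparable to $r$, either interior or centered on a face. Sum over a covering with bounded overlap. As $|\gamma_i''|\le CM^8\gamma_i$ on the support of $f$, this gives $[r^2\nabla^2f]\le CM^8([Pf]+[f]+[r\nabla f])$.
\end{IEEEproof}

\subsection{Propagation to the Corner and Main Result}
The last lemma is a three-cylinder inequality of a known type (compare \cite{EV}), in which all states are observed. We prove it because we need a weight common to all $d_i$, and linear dependence of the parameter on $1/|J|$.

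\begin{lemma}\label{l:three}
Let $x_0\in\overline\Omega$, $0<R'<R$ and $\bfe\in\R^n$ satisfy $R|\bfe|\le\frac18$, $2R|\bfe|<\log(R/R')$ and
\begin{equation}\label{star}
\bfe\cdot\nu\le\min\Big\{0,\frac{4(x-x_0)\cdot\nu}{|x-x_0|^2}\Big\}\quad\text{a.e.\ on }\partial\Omega\cap\{|x-x_0|<R\}.
\end{equation}
There are $c\in(0,1)$ and $C$ such that, for every interval $J\subset(0,T)$, all $S\ge2$ and all $\kappa\ge C(S+1/|J|)$, the solutions of \eqref{adj} satisfy
\[
\|w\|_{L^2(cJ\times\Omega_{R'}(x_0))}\le e^{C\kappa S}\|w\|_{L^2(J\times\Omega_{Re^{-S}}(x_0))}+e^{-c\kappa}\|w\|_{L^2(J\times\Omega)} .
\]
\end{lemma}

\begin{IEEEproof}
After a translation and a dilation in space, $x_0=0$, $R=1$ and $J=(-2\delta,2\delta)$. Put $\varrho=|x|$, $s=-\log\varrho$ and
\[
h(s)=2s+e^{-s}-1+\frac{s^2}{2S},\qquad \phi=h(s)+\bfe\cdot x,\qquad \ell(t)=-4\log(1-t^2/\delta^2).
\]
For $0\le s\le2S$, we have $1\le h'\le4$ and $h''=\varrho+1/S$. By \eqref{star}, $\partial_\nu\phi\le0$ in this range.

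Let $4c_1=\log(1/R')-2|\bfe|$. For $\varrho<1$ and $|t|<\delta$, set $\chi=\chi_1(\phi-\ell)\chi_2(s-S)$, and extend $\chi$ by zero. Here the smooth function $\chi_1$ increases from $0$ to $1$ on $[|\bfe|+c_1,|\bfe|+2c_1]$, and $\chi_2$ decreases from $1$ to $0$ on $[1,2]$. On the support of $\chi$ we have $\ell<4s$, that is, $\varrho<1-t^2/\delta^2$. Hence $|\ell'|\le C/(\delta\varrho)$ and $|\ell''|\le C/(\delta\varrho)^2$ there.

Fix $i$, and let $a=1/d_i$, $v=e^{\kappa(\phi-\ell)}\chi w_i$ and $g=2h'(s)/\varrho^2$. Then $e^{\kappa(\phi-\ell)}(\Delta-a\partial_t)(\chi w_i)=I_1+I_2$, where
\[
I_1=\Delta v+(\kappa^2|\nabla\phi|^2-a\kappa\ell'+\kappa g)v,\qquad I_2=-2\kappa\nabla\phi\cdot\nabla v-\kappa(\Delta\phi+g)v-av_t .
\]
Integration by parts and \eqref{rellich} give
\[
2\iint I_1I_2=2\kappa\iint\nabla v^\top(2\nabla^2\phi+gI)\nabla v-2\kappa\int\!\!\int_{\partial\Omega}\partial_\nu\phi\,|\partial_\nu v|^2+\iint Ev^2,
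\]
\[
E=\kappa^3\big(4\nabla\phi^\top\nabla^2\phi\nabla\phi-2g|\nabla\phi|^2\big)+2\kappa^2\big(ag\ell'+\nabla\phi\cdot\nabla g-g^2\big)-\kappa\big(\Delta^2\phi+\Delta g+a^2\ell''\big).
\]
The Hessian of $\phi$ has radial eigenvalue $(h''+h')/\varrho^2$ and tangential eigenvalue $-h'/\varrho^2$. So the gradient term is nonnegative, as is the boundary term. The radial part of $\nabla\phi$ has length at least $1/(2\varrho)$, and its tangential part has length at most $\frac18$. The coefficient of $\kappa^3$ is thus at least $h''\varrho^{-4}-\frac12\varrho^{-2}\ge\frac12h''\varrho^{-4}$. For $\kappa\ge C(S+1/\delta)$,
\[
E\ge\tfrac12\kappa^3(\varrho^{-3}+S^{-1}\varrho^{-4})-C\kappa^2(\varrho^{-4}+\delta^{-1}\varrho^{-3})-C\kappa\delta^{-2}\varrho^{-2}\ge\kappa^3/4 .
\]
Use $2I_1I_2\le(I_1+I_2)^2$, sum over $i$ and absorb the reaction term. Only the commutators with $\chi$ remain on the right, and they are bounded by $Ce^{2S}\delta^{-1}(|w|+|\nabla w|)$.

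Where $\chi_1$ is not locally constant, $\phi-\ell\le|\bfe|+2c_1$. Where $\chi_2$ is not locally constant, $\varrho\le e^{-S-1}$ and $\phi-\ell\le9S$. On the set where $e^{-S}\le\varrho\le R'$ and $\ell\le c_1$, we have $\chi=1$ and $\phi-\ell\ge|\bfe|+3c_1$. Caccioppoli's inequality replaces $\nabla w$ by $w$ on $J\times\Omega$ and $J\times\Omega_{e^{-S}}$, respectively. The powers of $e^S$ and $1/\delta$ that appear are at most $e^{c_1\kappa/2}$. Adding the region $\varrho<e^{-S}$ to both sides finishes the proof.
\end{IEEEproof}

We can now solve part (i) of Problem~1.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:dom}--\ref{a:angle} hold. There is $C=C(\Omega,\Gamma,D,R_0,\beta,C_Q)$ such that, for $0<T\le1$, every solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|w(T)\|\le e^{C/T^7}\int_0^T\!\!\int_\Gamma|\partial_\nu w_1| .
\end{equation}
For every $z^0\in L^2(\Omega;\R^m)$, there is a control with $\|u\|_{L^\infty((0,T)\times\Gamma)}\le e^{C/T^7}\|z^0\|$ for which the solution of \eqref{sys} satisfies $z(T)=0$.
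\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app1}.
\end{IEEEproof}

\begin{remark}
Reversing the order of the states puts \eqref{sys} with $u=0$ in the form \eqref{adj}. Hence \eqref{obs} also bounds $z(T)$ by the flux of the last state $z_m$ on $\Gamma$.
\end{remark}

\section{Boundary Stabilization and Semilinear Cascades}\label{s:stab}
\subsection{Main Boundary Stabilization Result}
The next theorem solves part (ii) of Problem~1 and shows that every excluded angle has to be excluded.

\begin{theorem}\label{t:stab}
Let Assumption~\ref{a:dom} hold.

(i) Suppose that $Q$ is time-invariant and that Assumptions~\ref{a:Q} and \ref{a:angle} hold. For every $\lambda>0$, there are $N\in\mathbb N$, $b_j\in L^2(\Gamma)$, $k_j\in L^2(\Omega;\R^m)$ and $C_\lambda>0$ such that the feedback $u=\sum_{j=1}^Nb_j\langle k_j,z(t)\rangle$ gives
\[
\|z(t)\|\le C_\lambda e^{-\lambda t}\|z^0\|,\qquad t\ge0 .
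\]

(ii) Suppose that $\Omega$ coincides with $W$ in $\{|x|<R_0\}$, that $\Gamma\subset\{|x|<R_1\}$ with $R_1<R_0$, and that $\Gamma$ lies in the face $\theta=0$ if $p=1$. If Assumption~\ref{a:angle} fails, then for every $D$ there are a bounded lower bidiagonal matrix $Q(x)$, with nonzero constant subdiagonal entries, and a nonzero $w\in L^2(\Omega;\R^m)$ such that
\[
\langle z(t),w\rangle=e^t\langle z^0,w\rangle\quad\text{for every control.}
\]
This system is neither stabilizable nor null controllable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app2}.
\end{IEEEproof}

In the geometry of part (ii), and for any fixed $D$, three properties are therefore equivalent: Assumption~\ref{a:angle}, null controllability of all systems satisfying Assumption~\ref{a:Q}, and stabilizability of all time-invariant ones.

\subsection{Semilinear Systems}
Replace the equation in \eqref{sys} by
\begin{equation}\label{nl}
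z_t=D\Delta z+F(z),\qquad F\in C^1(\R^m;\R^m),\qquad \partial F_i/\partial z_j=0\quad(i>j+1).
\end{equation}

\begin{theorem}\label{t:nonlin}
Let Assumptions~\ref{a:dom} and \ref{a:angle} hold, and let $\bar z\in C([0,T];L^2)$ solve \eqref{nl} with $u=0$. There is a bounded control giving $z(T)=\bar z(T)$ in each of the following cases.

(i) $F$ is $C^2$, $(\partial F_{i+1}/\partial z_i)(0)\ne0$ for $i<m$, $\bar z$ is bounded, and $\|z^0-\bar z(0)\|_{L^\infty}$ is small enough.

(ii) $F'$ is bounded, each $\partial F_{i+1}/\partial z_i$ is a nonzero constant, and $z^0\in L^2$ is arbitrary.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app3}.
\end{IEEEproof}

\section{Examples}\label{s:ex}
\subsection{Two equations}
For $m=p=2$, every opening $\alpha\ne\pi$ is admissible. Theorem~\ref{t:main} thus applies near any vertex of a polygon, near a corner of a half-disk, and near any point of the rim of a finite circular cylinder. On these domains, Theorem~\ref{t:nonlin}(i) applies to the FitzHugh--Nagumo reaction $F=(z_1-z_1^3-z_2,\ \varepsilon z_1-\varepsilon'z_2)$, $\varepsilon\ne0$, with any $d_1,d_2>0$.

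\subsection{Longer cascades}
The acute angles of the triangle with sides $3,4,5$ are irrational multiples of $\pi$, as is the dihedral angle $\arccos\frac13$ of the regular tetrahedron. On these domains, cascades of every length are null controllable from a small piece of one face adjacent to such an angle. At a vertex of a regular $N$-gon with $p=2$, Assumption~\ref{a:angle} means $m\le N$ for odd $N$ and $m\le N/2$ for even $N$. For the square, Example~1 shows that $m=3$ can fail even with constant $Q$ and $\Gamma=\partial\Omega$.

\section{Conclusion}\label{s:concl}
One Dirichlet control near a nonresonant corner gives null controllability of reaction-diffusion cascades in any time, with no condition on the ratios of the diffusion coefficients or on the spectrum. Stabilization at any rate and controllability of semilinear cascades follow. For controls confined near a corner with flat faces, the set of admissible openings is determined exactly. We do not claim that the exponent $7$ in the control cost is optimal. Neumann conditions and variable diffusion coefficients are not treated.

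\appendices
\section{Proof of Theorem \ref{t:main}}\label{app1}
Replacing $w$ by $e^{-C_Qt}w$ changes only the diagonal of $Q$, so we may assume that $\|w(t)\|$ is nonincreasing. We keep the notation $q_{ij}$ for the time-reversed entries, and put $O(J)=\int_J\int_\Gamma|\partial_\nu w_1|$. Call $(w,J,\tau)$ \emph{normalized} if $\tau\ge1/|J|$ and $e^{-\tau}\le\|w(t)\|\le1$ on $J$. In Steps 1--3 we prove that
\begin{equation}\label{key}
O(J)\ge e^{-C\tau^{7/4}}\quad\text{for all normalized triples.}
\end{equation}

\emph{Step 1: a lower bound near the corner.} Call an open set $U\subset\Omega$ \emph{visible} if there is $C_U$ such that $\|w\|_{L^2(J\times U)}\ge e^{-C_U\tau}$ for all normalized triples. The set $\Omega$ is visible. If $(w,J,\tau)$ is normalized, so is $(w,cJ,\tau/c)$. Lemma~\ref{l:three}, with $S$ fixed and $\kappa$ a large multiple of $\tau$, therefore gives the following rule. For any ball to which that lemma applies, if $U\cup\Omega_{R'}(x_0)$ is visible, then so is $U\cup\Omega_\varepsilon(x_0)$ for each $\varepsilon>0$.

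By Assumption~\ref{a:dom}, $\overline\Omega$ is covered by finitely many such balls, with $\bfe=0$ and centers in $\Omega$. So the union of arbitrarily small balls about these centers is visible. Since $\Omega$ is connected, the same rule moves each center to any given point of $\Omega$, along a finite chain of interior balls each containing the previous center. Hence every nonempty open subset of $\Omega$ is visible.

The two faces are $C^2$ and pass through $0$, so $|x\cdot\nu|\le C|x|^2$ on them. The scalar product of $\nu$ with the unit bisector of $W$ tends to $-\sin(\alpha/2)<0$ at $0$. Thus Lemma~\ref{l:three} applies at $x_0=0$, with $\bfe$ a large multiple of the bisector, $R\le1$ small and $R'=R/2$. Use it on $\frac12J$, with $\kappa$ a large multiple of $S+\tau$. As $\Omega_{R/2}$ is visible,
\begin{equation}\label{lower}
\|w\|_{L^2(\frac12J\times\Omega_{Re^{-S}})}\ge e^{-C(S+\tau)S},\qquad S\ge2 .
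\end{equation}

\emph{Step 2: an upper bound near the corner.} Let $M$ be a large integer with $M^4\ge\tau$. Put $\rho=e^{-A_1M^3}$, where $A_1\ge1$ is chosen below, and $K=M^8$. We work in the coordinates given by $\Psi$. There the Laplacian becomes
\[
\Delta+\sum a_{kl}\partial_k\partial_l+\sum b_k\partial_k,\qquad |a_{kl}|\le C|x|,\quad |b_k|\le C .
\]
Parabolic smoothing bounds $w_t$, $\nabla w$ and the original $\Delta w$ in $L^2(\frac34J\times\Omega)$ by $C|J|^{-1/2}\le CM^2$. Near $0$, the same bound holds for $w/r$, by Poincar\'e's inequality in $\theta$. It then holds for $r\nabla^2w$, by local elliptic estimates on balls of radius comparable to $r$.

Extend $q_{i+1,i}$ as a H\"older function and mollify it in $(t,x)$ at scale $\rho^{1/4}$. The result $\tilde q_i$ satisfies $|\tilde q_i-q_{i+1,i}|\le C\rho^{\beta/4}$ and $|\tilde q_i|\ge c$ near the corner. Its derivatives of order $k\le2$ are $O(\rho^{-k/4})$. Define $c_1=1$ and $c_{i+1}=c_i\tilde q_i/d_i$.

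Let $0\le\chi\le1$ equal $1$ on $\frac12J\times\{|x|\le\rho^{1/4}\}$ and be supported in $\frac34J\times\{|x|\le2\rho^{1/4}\}$. Since $1/|J|\le\rho^{-1/4}$, its derivatives of order $k\le2$ can be taken $O(\rho^{-k/4})$. Let $\chi_0(\sigma)$ decrease from $1$ to $0$ on $[M^3,M^3+1]$. Set
\[
v_i=c_i\chi^Kw_i,\qquad f_i(t,x)=\chi_0(\log r)\,\rho^{2(i-1)}v_i(\rho^2t,\rho x).
\]
Then $f$ satisfies the hypotheses of Lemma~\ref{l:wedge}. Where $\chi\ge\frac12$, system \eqref{adj} and the cascade form of $Q$ give
\[
|\Delta v_i-d_i^{-1}\partial_tv_i+v_{i+1}|\le C\Big(\rho^{1/4}|\nabla^2v_i|+K\rho^{-1/4}|\nabla v_i|+K^2\rho^{-1/2}\sum_{j\le i}|v_j|+\rho^{\beta/4}|v_{i+1}|\Big).
\]
Multiply by $\rho^{2i}$ and rescale. Let $G$ be the set of $(t,x)$ where $\chi(\rho^2t,\rho x)>\frac12$ and $\sigma<M^3$. On $G$ we obtain
\[
|(Pf)_i|\le Cr^2\Big(\rho^{1/4}|\nabla^2f_i|+K\rho^{3/4}|\nabla f_i|+K^2\rho^{3/2}\sum_{j\le i}|f_j|+\rho^{\beta/4}|f_{i+1}|\Big).
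\]
On $G$, both $r$ and the ratios $\gamma_i/\gamma_j$ are at most $e^{CM^3}$. Hence
\[
[\mathbf 1_GPf]\le e^{C_2M^3}\rho^{\beta/4}\sum_{k=0}^2[r^k\nabla^kf],
\]
with $C_2$ independent of $A_1$. Choose $A_1=4(C_0+C_2+1)/\beta$. This term is then absorbed in \eqref{carl}.

Outside $G$, we have $\gamma_i\,\chi(\rho^2t,\rho x)^{K-2}\le e^{-M^7}$. The bounds on $w$ at the start of this step show that the rest of $[Pf]$ is at most $\rho^{-C}e^{-M^7}$. Since $w_1=0$ on the faces, the boundary term in \eqref{carl} is at most $\rho^{-C}O(J)$. Finally, $\gamma_i\ge2^{-m}$ for $r\le1$, and $\Psi(\Omega_{\rho/2})\subset\{|x|<\rho\}$. Lemma~\ref{l:wedge} yields
\begin{equation}\label{upper}
\|w\|_{L^2(\frac12J\times\Omega_{\rho/2})}\le e^{CM^3}\big(O(J)+e^{-M^7}\big).
\end{equation}

\emph{Step 3: comparison.} Take $M=\lceil A_2\tau^{1/4}\rceil$, and define $S$ by $Re^{-S}=\rho/2$. Then $S\le CM^3$, so the exponent in \eqref{lower} has modulus at most $C(M^6+A_2^{-4}M^7)$. This is at most $M^7/2$ if the constant $A_2$ is large. Since $\tau\ge1$, a large $A_2$ also ensures all earlier requirements on $M$. By \eqref{upper},
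\[
O(J)\ge e^{-M^7/2-CM^3}-e^{-M^7}\ge e^{-M^7},
\]
which proves \eqref{key}.

\emph{Step 4: an interpolation inequality.} Let $I=(t',t'')\subset(0,T)$ have length $\delta$, and suppose $w(t'')\ne0$. Put $N=\log(\|w(t')\|/\|w(t'')\|)$, and divide $I$ into $1+\lfloor\sqrt{N\delta}\rfloor$ equal intervals. On one of them, say $J$, $\log\|w\|$ decreases by at most $\sqrt{N/\delta}$. Divide $w$ by its norm at the left end of $J$. This gives a normalized triple with $\tau=1/\delta+\sqrt{N/\delta}$. By \eqref{key} and Young's inequality,
\[
\|w(t'')\|\le e^{C\tau^{7/4}}O(I)\le e^{N+C_3\delta^{-7}}O(I).
\]
With $\varepsilon=e^{-C_3\delta^{-7}}$, this reads $\|w(t'')\|^2\le\varepsilon^{-1}O(I)\|w(t')\|$. Consequently
\begin{equation}\label{interp}
\|w(t'')\|\le\varepsilon\|w(t')\|+\varepsilon^{-2}O(I),
\end{equation}
which also holds if $w(t'')=0$.

\emph{Step 5: summation and duality.} We use the telescoping argument of \cite{Miller,PW}. Let $\delta_k=(2/3)^{k/7}\delta_0$ with $\sum_{k\ge0}\delta_k=T$, and let $t_0=T$, $t_{k+1}=t_k-\delta_k$. On $(t_{k+1},t_k)$, inequality \eqref{interp} holds with $\varepsilon_k=e^{-b(3/2)^k}$, where $b=C_3\delta_0^{-7}$. Since $\varepsilon_0\cdots\varepsilon_{k-1}\varepsilon_k^{-2}=e^{2b}$ and $\varepsilon_0\cdots\varepsilon_k\to0$, iteration gives $\|w(T)\|\le e^{2b}O((0,T))$. This is \eqref{obs}.

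By \eqref{obs}, the functional $\partial_\nu w_1\mapsto\langle z^0,w(T)\rangle$ is well defined and bounded on a subspace of $L^1((0,T)\times\Gamma)$. The Hahn--Banach theorem represents it by a bounded function $d_1u(T-t)$ of the same norm. Then \eqref{dual} gives $z(T)=0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:stab}}\label{app2}
(i) We use the following result \cite[Ths.~6 and 18 of the arXiv version]{BT}. Let $\mathcal A$ have compact resolvent and generate an analytic semigroup. Let $\mathcal B^*$ be bounded on the domain of a fractional power of $c-\mathcal A^*$ of order less than one. If no eigenvector of $\mathcal A^*$ lies in $\ker\mathcal B^*$, then $(\mathcal A,\mathcal B)$ is stabilizable at every rate by a bounded finite-rank feedback, which is real for a real system.

Here $\mathcal A=D\Delta+Q$ and $\mathcal B^*w=-d_1\partial_\nu w_1|_\Gamma$. By \eqref{trace}, any order larger than $3/4$ is suitable. If $\mathcal A^*w=sw$ and $\mathcal B^*w=0$, then \eqref{obs}, applied to the real and imaginary parts of $e^{st}w$, gives $w=0$.

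(ii) Let $1\le j\le m-1$ satisfy $\sin(2j\alpha/p)=0$. Then $k=1+2j\alpha/\pi$ is an integer, and it is odd if $p=2$. With $\mu=\pi/\alpha$, we have $k\mu=\mu+2j$. Put
\[
\Phi=r^\mu\sin\mu\theta,\qquad H=r^{\mu+2j}\big(\sin\mu\theta-k^{-1}\sin k\mu\theta\big).
\]
Then $0\le H\le2r^{2j}\Phi$, and $\partial_\theta H=0$ for $\theta\in\Theta$. For $1\le i\le j$, the function $\Delta^iH$ is a positive multiple of $r^{2j-2i}\Phi$, and $\Delta^{j+1}H=0$. For a smooth function $g$ of $|x|$,
\[
\Delta(g\Phi)=\big(g''+(n-1+2\mu)g'/|x|\big)\Phi .
\]
Fix $R_1<R_2<R_3<R_0$. Take $g=0$ for $|x|\le R_1$ and $g=|x|^{2j}$ for $|x|\ge R_2$. Let $v_i=\Delta^{i-1}(H+\varepsilon g\Phi)$ for $1\le i\le j+1$. For a small fixed $\varepsilon>0$,
\[
|v_i|+|x\cdot\nabla v_i|+|\Delta v_i|\le C\Phi\ \text{ and }\ v_{j+1}\ge c\Phi\ \text{ in }\Omega_{R_3},\qquad v_i\ge c\Phi\ \text{ in }\Omega_{R_3}\setminus\Omega_{R_2}.
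\]

Let $\psi\in H_0^1(\Omega)$ be such that $-\Delta\psi$ is smooth, nonnegative, nonzero and compactly supported in $\Omega\cap\{|x|>R_3\}$. Then $\psi>0$, $|\Delta\psi|\le C\psi$, and $\psi$ is harmonic in $\Omega_{R_4}$ for some $R_4\in(R_3,R_0)$. By the boundary Harnack principle \cite{JK}, two positive harmonic functions vanishing on a Lipschitz boundary portion are comparable near its compact subsets. Hence $c\Phi\le\psi\le C\Phi$ in $\Omega_{R_3}$.

The quotients $(\psi(ax)-\psi(x))/(a-1)$ are harmonic, vanish on the faces and stay bounded in $L^2(\Omega_{(R_3+R_4)/2})$ as $a\to1$. Local boundedness, the maximum principle and the boundary Harnack principle bound them by $C\Phi$ in $\Omega_{R_3}$. So $|x\cdot\nabla\psi|\le C\Phi$ there.

Let $0\le\chi\le1$ be a radial cutoff, equal to $1$ for $|x|\le R_2$ and to $0$ for $|x|\ge R_3$. Define $w_i=\chi v_i+(1-\chi)\psi$ for $i\le j+1$, and $w_i=0$ for $i>j+1$. These functions belong to $H^1_0(\Omega)$, and
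\[
|\Delta w_i-w_{i+1}|\le C|w_i|\quad\text{in }\Omega,\qquad i=1,\dots,m .
\]
Indeed, in $\Omega_{R_2}$ the left side vanishes unless $i=j+1$, and then it is $O(\Phi)$ while $w_{j+1}\ge c\Phi$. In $\Omega_{R_3}\setminus\Omega_{R_2}$, it is $O(\Phi)$ and $w_i\ge c\Phi$ for $i\le j+1$. Elsewhere, it is $O(\psi)$ and $w_i=\psi$ for $i\le j+1$.

Set $q_{i+1,i}=-d_i$ and $q_{ii}=1+d_i(w_{i+1}-\Delta w_i)/w_i$, reading the quotient as zero where $w_i=0$. Let all other entries be zero. Then $Q$ is bounded, $(D\Delta+Q^\top)w=w$, and $\partial_\nu w_1=\partial_\nu H=0$ on $\Gamma$. Identity \eqref{dual}, applied to $e^tw$, gives the claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:nonlin}}\label{app3}
Both parts follow from Theorem~\ref{t:main} by standard schemes (compare \cite{LTT} and \cite{FPZ}).

(i) Use $u=0$ on $[0,T/2]$, which keeps $z-\bar z$ small in $L^\infty$. Each component of $\bar z$ solves a heat equation with bounded source and zero boundary value. So $\bar z$ is H\"older continuous on $[T/2,T]\times\overline\Omega$ \cite[Ch.~III, Sec.~10]{LSU}, and it vanishes at the corner. Hence $Q=F'(\bar z)$ satisfies Assumption~\ref{a:Q} on $[T/2,T]$.

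Divide $[T/2,T)$ into consecutive intervals $[t_k,t_{k+1})$ with lengths proportional to $(2/3)^{k/7}$. Put $a_k=\|(z-\bar z)(t_k)\|_{L^\infty}$. On the $k$th interval, apply the control of Theorem~\ref{t:main} that steers the linearized system from $(z-\bar z)(t_k)$ to zero. For a large constant $b$, this control and the linear solution are bounded by $e^{b(3/2)^k}a_k$. As long as this number is below a fixed threshold, Duhamel's formula shows that $z$ exists on the interval and that $z-\bar z$ differs from the linear solution by at most $e^{3b(3/2)^k}a_k^2$. In particular,
\[
a_{k+1}\le e^{3b(3/2)^k}a_k^2 .
\]
If $b$ is large and $a_0\le e^{-6b}$, induction gives $a_k\le e^{-6b(3/2)^k}$, and the threshold is never reached. The control is bounded, and $z(t)-\bar z(t)\to0$ uniformly as $t\to T$.

(ii) For $v\in L^2((0,T)\times\Omega;\R^m)$, the matrix $Q_v=\int_0^1F'(\bar z+sv)\,ds$ satisfies Assumption~\ref{a:Q} with constants independent of $v$. Consider the solutions of \eqref{sys} with matrix $Q_v$, initial state $z^0-\bar z(0)$, final state zero and control obeying the bound of Theorem~\ref{t:main}. They form a nonempty convex set $\mathcal K(v)$.

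Each such solution is the sum of a fixed free evolution, a uniformly bounded caloric function, and a Duhamel term whose source is bounded in $L^2$. So all the sets $\mathcal K(v)$ lie in one compact subset of $L^2$. If $v_k\to v$, then $Q_{v_k}\to Q_v$ boundedly and in measure. Together with weak-$*$ compactness of the controls, this shows that $\mathcal K$ has closed graph. Kakutani's theorem gives $v\in\mathcal K(v)$, and $z=\bar z+v$ is the required solution. \hfill$\blacksquare$

\end{document}
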